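# Limits of threshold tuning for the Matthews Correlation Coefficient with misspecified linear models on imbalanced data

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to optimize the Matthews Correlation Coefficient (MCC) on imbalanced data is to fit a logistic regression and then tune its threshold. Consistency results for this method need an accurate estimate of the class probability. We ask what the method guarantees when the linear model may be wrong, but one binary input feature has MCC at least $\mu$. We work with population fits and take the worst case over distributions whose minority proportion $\pi$ tends to zero.

For logistic regression, the guaranteed MCC tends to exactly $\max\{0,2-\mu^{-2}\}$. For fixed $\mu<1/\sqrt2$ it vanishes at the exact order $\pi^{1/2-\mu^2}(\log\frac1\pi)^{1/2+\mu^2}$. We also find the limit for every fixed class weight. Fully rebalancing the classes gives order $\sqrt{\pi\log(1/\pi)}$ for every fixed $\mu<1$. Finally, we determine how much a change of loss can help. For small $\mu$ and $\pi\le\mu^3$, the best guarantee that holds for all minimizers of a monotone convex loss has order $\mu/(\log\frac1\mu)^{1/4}$, and an explicit loss attains it. All the unfavorable examples have two features.

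## 1 Background

Boughorbel, Jarray and El-Anbari [1] showed that the optimal classifier for MCC thresholds the class probability $\eta_x=\mathbb P(Y=1\mid X=x)$. Their algorithm estimates $\eta_x$ with a proper loss and then searches over thresholds, in both orientations. In their experiments the estimate is a regularized logistic regression. The method trains faster than a class-weighted Support Vector Machine (SVM) and performs almost as well.

The theory of such plug-in methods compares them with the Bayes classifier. It gives consistency [1–3], rates [4,5] and surrogate regret bounds [6] for various metrics. These results are informative when the fitted model is close to $\eta_x$, which a linear logistic model need not be.

Without that assumption, one would still like the method to be competitive with its own inputs. Suppose one feature is the binary result of a diagnostic test with MCC equal to $0.7$. Using this feature alone, the method achieves $0.7$. We show that adding one more feature can drive its MCC arbitrarily close to zero when the minority class is rare enough, for every threshold and both orientations. We determine when this happens, how fast, and how far another loss can improve on it.

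### 1.1 Convex losses under misspecification

Long and Servedio [7] and Ben-David et al. [8] showed that minimizing a convex loss can give poor accuracy even when a good halfspace exists. The guarantee studied here is an MCC analogue of the error guarantee in [8]. There, the hinge loss is optimal up to a factor of two, and the threshold is not tuned after fitting.

The closest work is by Casacuberta et al. [9]. They study *multiaccurate* predictors, whose residuals are orthogonal to a given family of functions. Logistic regression has this property for its features. Measuring correlation as an affine function of accuracy, they show that a function with correlation $\alpha>1/2$ yields a classifier with correlation $2\alpha-1$. At $\alpha=1/2$, the predictor can be independent of the label. The lower bound in our Theorem 1 uses an argument of the same kind.

A nonconstant logistic fit, however, cannot be independent of the label, because its loss is smaller than that of every constant. Our examples must be actual minimizers. Class imbalance makes this possible, and Theorem 2 measures how much imbalance is needed.

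Limits of extreme imbalance have also been studied for the coefficients of linear classifiers [10,11] and for the sensitivity of the Bayes classifier for MCC [12]. To our knowledge, sharp worst-case MCC guarantees under misspecification have not been obtained before.

Section 2 defines the guarantee and states the theorems. Section 3 gives a numerical example and treats regularization and refitting. The proofs are in the Supporting information.

## 2 MCC guarantees for imbalanced data

### 2.1 Definition of the guarantee

Let $X$ be a bounded random vector in $\mathbb R^d$, let $Y\in\{0,1\}$, and let $\pi=\mathbb P(Y=1)\in(0,1/2]$. Logarithms are natural, and $L=\log(1/\pi)$.

As in [1], a classifier is a map $\theta$ into $[0,1]$, read as the probability of predicting 1. With $TP=\mathbb E[Y\theta]$ and $\gamma=\mathbb E\theta$,

$$
MCC(\theta)=\frac{TP-\gamma\pi}{\sqrt{\gamma(1-\gamma)\pi(1-\pi)}}.
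$$

We set $MCC(\theta)=0$ if $\gamma\in\{0,1\}$. For a real score $s$, the best result of a search over thresholds and orientations is

$$
M(s)=\sup_{\delta\in\mathbb R}\big|MCC(\mathbf 1\{s>\delta\})\big|.
$$

Table 1 defines the remaining terms.

**Table 1. Terms used to formulate the guarantee.**

| Term | Definition |
|---|---|
| Marker | An affine function $h$ of $X$ with values in $[0,1]$ almost surely, for example a binary feature |
| Monotone convex loss | A pair $\ell=(\ell_0,\ell_1)$ of nonconstant convex functions $\mathbb R\to[0,\infty)$, with $\ell_0$ nondecreasing and $\ell_1$ nonincreasing |
| Fit | An affine function $s$ of $X$ that minimizes $\mathbb E\,\ell_Y(s(X))$ among affine functions |

The *guarantee* of a loss $\ell$ is

$$
G_\ell(\pi,\mu)=\inf M(s).
$$

The infimum runs over all dimensions, all distributions with minority proportion $\pi$ that have a marker with $MCC(h)\ge\mu$, and all fits $s$. As in [8], the least favorable minimizer counts when there are several.

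Every upper bound below uses a finitely supported distribution with two features, one of which is a binary marker. In the logistic examples the fit is unique.

### 2.2 Suitability of logistic regression for imbalanced data

Logistic regression with weight $W>0$ on the minority class uses

$$
\ell_0(s)=\log(1+e^s),\qquad \ell_1(s)=W\log(1+e^{-s}).
$$

We write $G_W$ for its guarantee. At the population level, weighting is equivalent to resampling so that the minority odds are multiplied by $W$.

**Theorem 1. (Limit of the logistic guarantee)** *Fix $W>0$ and $\mu\in(0,1)$, and let*

$$
t_*=\max\Big\{0,\ \min\Big(\mu^2,\ 1-\frac{1-\mu^2}{W\mu^2}\Big)\Big\}.
$$

*Then*

$$
\lim_{\pi\to0}G_W(\pi,\mu)=\frac{t_*}{\sqrt{t_*+W(1-t_*)}}.
$$

*The limit is zero exactly when $\mu\le(1+W)^{-1/2}$. For $W=1$ it equals $\max\{0,2-\mu^{-2}\}$.*

The mechanism is as follows. The logistic loss rewards raising a positive example's predicted probability from about $\pi$ to a larger power of $\pi$. The reward is of order $L$, although the new probability is still tiny. To collect such rewards, the fit can give up a marker with constant precision. No threshold recovers the marker afterwards.

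Below the critical value we obtain the exact rate. The notation $\asymp$ means that the ratio of the two sides stays between positive constants depending only on $\mu$, for all sufficiently small $\pi$.

**Theorem 2. (Rate of collapse)** *For fixed $0<\mu<1/\sqrt2$,*

$$
G_1(\pi,\mu)\asymp \pi^{1/2-\mu^2}\Big(\log\frac1\pi\Big)^{1/2+\mu^2}.
$$

Theorem 1 shows that a moderate class weight helps. The choice $W=\mu^{-2}$ gives the limit $\mu^3/\sqrt{1-\mu^2+\mu^4}$. No fixed weight gives more than $\mu^3/(1-\mu^2)$, since $t_*\le\mu^2$ and a positive limit needs $W>\mu^{-2}-1$.

The usual choice in practice gives the two classes equal total weight. Its guarantee collapses even for a nearly perfect marker.

**Theorem 3. (Full rebalancing)** *For fixed $\mu\in(0,1)$ and $W=(1-\pi)/\pi$,*

$$
G_W(\pi,\mu)\asymp\sqrt{\pi\log(1/\pi)}.
$$

### 2.3 Optimal convex loss for the MCC metric

We now allow any monotone convex loss, which may depend on $\pi$ and $\mu$. This includes the logistic, exponential and hinge losses with arbitrary class weights.

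The following loss is optimal in order. For $0\le s\le1+2\pi$, let $p(s)\in[0,1]$ solve $s=p^2+2\pi p$. Set $p(s)=0$ to the left of this interval and $p(s)=1$ to its right. Define $\ell^\star$ by

$$
(\ell_0^\star)'(s)=\frac{p(s)}{p(s)+\pi},\qquad
(\ell_1^\star)'(s)=-\frac{1-p(s)}{p(s)+\pi},\qquad
\ell_0^\star(0)=\ell_1^\star(1+2\pi)=0 .
$$

Both derivatives are continuous and nondecreasing, so $\ell^\star$ is a monotone convex loss. We have $\ell^\star_y(s)\ge(y-p(s))^2$, with equality on $[0,1+2\pi]$. In the language of composite losses [13], this is the Brier loss with a nearly quadratic link.

**Theorem 4. (Best guarantee from a single convex fit)** *There is an absolute constant $\mu_0>0$ such that, for $0<\mu\le\mu_0$ and $0<\pi\le\mu^3$,*

$$
\frac{\mu}{8\,(\log\frac1\mu)^{1/4}}
\ \le\ G_{\ell^\star}(\pi,\mu)
\ \le\ \sup_\ell G_\ell(\pi,\mu)
\ \le\ \frac{61\,\mu}{(\log\frac1\mu)^{1/4}},
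$$

*where the supremum is over all monotone convex losses.*

Thus $\ell^\star$, which does not depend on $\mu$, has a guarantee that does not deteriorate as $\pi\to0$. On the other hand, no monotone convex loss retains a fixed fraction of the marker's MCC for all $\mu$.

The reason is that the marker's precision can lie at any of about $\log(1/\mu)$ scales. Every loss gives little weight to one of these scales. The example places the marker there and offers weak signals at all the others.

## 3 Results for data and training procedures

### 3.1 Synthetic data

Table 2 gives an example that can be checked by hand. Its minority proportion is about $0.115\%$. The last column is the sum of $Y-p$ over the cell, where $p$ is the probability with odds $2^z$.

**Table 2. A dataset with a binary marker $h$ and a second feature $z$.**

| $h$ | $z$ | Positives | Negatives | Residual |
|---|---|---|---|---|
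| 1 | 0 | 0 | 512 | −256 |
| 0 | −7 | 1,032 | 66,048 | 512 |
| 1 | −8 | 257 | 0 | 256 |
| 0 | −11 | 0 | 1,049,088 | −512 |

The residuals are orthogonal to $1$, $h$ and $z$. Hence the maximum likelihood score is exactly $z\log2$, and the marker has coefficient zero. The marker has MCC $0.257$. The three nonconstant threshold rules have MCC $-0.001$, $0.106$ and $0.134$.

### 3.2 Regularization and finite samples

The logistic examples persist under sampling and under any tuning of a ridge penalty, provided the features are not standardized.

**Proposition 1. (Ridge regularization)** *Fix one of the distributions constructed for Theorems 1–3, and multiply its second feature by a sufficiently large constant. Fit the corresponding logistic regression to $n$ independent examples, with penalty $\lambda\|w\|_2^2$ on the two slopes and a free intercept. With probability tending to one as $n\to\infty$, the fitted score satisfies the upper bound on $M$ proved for that distribution, simultaneously for all $\lambda\ge0$.*

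### 3.3 Comparison with the class-weighted SVM

Theorem 4 concerns a loss chosen without further knowledge of the distribution. Tuning the class weight and refitting removes the obstruction. The next statement is a form of the standard reduction to cost-sensitive classification [2,14], included for comparison.

**Proposition 2. (Tuned class weights)** *For every distribution and every marker with $MCC(h)>0$, there is $c\in(0,1)$ such that every fit for the weighted hinge loss*

$$
\ell_0(s)=c\,s_+,\qquad \ell_1(s)=(1-c)(1-s)_+
$$

*satisfies $M(s)\ge MCC(h)$.*

## 4 Conclusion

Fitting once and tuning a threshold has a worst-case price when the linear model is misspecified. As the minority class becomes rare, ordinary logistic regression can lose all the predictive value of a marker with MCC up to $1/\sqrt2$. With fully balanced weights, this can happen for every marker quality below 1. Another convex loss reduces the price to a factor of order $(\log\frac1\mu)^{1/4}$, which is optimal in the range of Theorem 4.

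These are worst-case statements, and the unfavorable distributions vary with $\pi$. They do not contradict the experiments in [1], where the minority proportion exceeds $2\%$. The sharp constant in Theorem 4 and the logistic rate at $\mu=1/\sqrt2$ remain open.

## Supporting information

### S1 Preliminaries

Write $\bar{\mathbb E}=\pi^{-1}\mathbb E$. The *size* of an event is its probability divided by $\pi$, so the positive class has size 1. Let $\sigma(s)=1/(1+e^{-s})$.

**Lemma 1.** *Let a classifier have recall $r=\bar{\mathbb E}[Y\theta]$ and size $g=\bar{\mathbb E}\theta>0$. Then:*

*(a) $MCC(\theta)\le r/\sqrt g$.*

*(b) $r\le\max\{MCC(\theta),0\}\sqrt g+\pi g$.*

*(c) If $\gamma\le1/2$, then $MCC(\theta)\ge-\sqrt{2\pi}$.*

*Proof.* The case $\gamma=1$ is immediate. Otherwise,

$$
MCC(\theta)=\frac{r-\pi g}{\sqrt{g(1-\pi g)(1-\pi)}}.
$$

Since $r\le\min(1,g)$, the numerator is at most both $r(1-\pi g)$ and $r(1-\pi)$. Taking their geometric mean gives (a). The denominator is at most $\sqrt g$, which gives (b). Dropping $r$ gives $-MCC\le\sqrt{\pi\gamma/((1-\gamma)(1-\pi))}$, hence (c). ∎

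For a marker with $MCC(h)\ge\mu$, we use the notation

$$
r=\bar{\mathbb E}[Yh],\qquad N=\bar{\mathbb E}[(1-Y)h],\qquad a=\frac r{r+N}.
$$

Lemma 1(a) gives

$$
ar=\frac{r^2}{r+N}\ge\mu^2,\qquad a,r\in[\mu^2,1],\qquad r+N\le\mu^{-2}. \tag{1}
$$

Let $p\in[0,1]$ be a continuous nondecreasing function of a score $s$. Denote by $r_\delta$ and $g_\delta$ the recall and size of $\{p>\delta\}$. For any $m\ge M(s)$, Lemma 1(b) gives

$$
r_\delta\le m\sqrt{g_\delta}+\pi g_\delta. \tag{2}
$$

Integrating over $\delta\in(0,1)$ and applying Jensen's inequality,

$$
\bar{\mathbb E}[Yp]\le m\sqrt{\bar{\mathbb E}p}+\pi\,\bar{\mathbb E}p. \tag{3}
$$

For a logistic fit with $p=\sigma(s)$, the first-order conditions are

$$
W\,\bar{\mathbb E}[Y(1-p)u]=\bar{\mathbb E}[(1-Y)pu]\qquad\text{for every affine }u. \tag{4}
$$

All our examples come from one construction. For odds $o>0$, let $s(o)$ be the smallest minimizer of $o\ell_1+\ell_0$. It exists because this convex function tends to infinity in both directions.

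An *atom* consists of a marker value $h_i\in\{0,1\}$, a score $s_i$, a label $y_i$, a size $w_i\ge0$ and a *residual* $\rho_i\in-w_i\,\partial\ell_{y_i}(s_i)$.

**Lemma 2.** *Let $\pi\le1/6$. Suppose finitely many atoms satisfy*

$$
\sum_i\rho_i=\sum_i\rho_ih_i=\sum_i\rho_is_i=0. \tag{5}
$$

*Suppose also that $\pi\sum_iw_i\le1/3$ and that the positive atoms have total size $U<1$.*

*Give atom $i$ probability $\pi w_i$ and features $X=(h_i,s_i)$. Place the remaining probability of both classes at $(0,s(o_*))$, where $o_*$ is its ratio of positives to negatives. Then $o_*\le2\pi(1-U)$, and the second feature is a fit.*

*If $s(o_*)\le\min_i s_i$, every nonconstant rule $\mathbf 1\{s>\delta\}$ excludes the remainder and has MCC at least $-\sqrt{2\pi}$.*

*Proof.* The remainder has positive probability $\pi(1-U)$ and negative probability at least $1/2$. This bounds $o_*$.

Add an affine function $u$ to the score. By convexity and (5), the loss on the atoms changes by at least $-\pi\sum_i\rho_iu(h_i,s_i)=0$. The loss on the remainder is already minimal, so the second feature is a fit. The last claim follows from Lemma 1(c). ∎

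For the logistic loss, $s(o)=\log(Wo)$. A positive atom of size $w$ and score $s$ has residual $wW\sigma(-s)$, and a negative atom has residual $-w\sigma(s)$. An atom's residual therefore determines its size. The logistic examples below have non-collinear support, so their fits are unique by strict convexity.

### S2 Proof of Theorem 1

Put

$$
\varphi(t)=\frac{t}{\sqrt{t+W(1-t)}},\qquad \psi(r)=r-\frac{r^2/\mu^2-r}{W}.
$$

The function $\varphi$ is increasing on $[0,1]$, because its derivative has the sign of $t+W(2-t)$. The function $\psi$ is concave, so its minimum on $[\mu^2,1]$ is at an endpoint. Thus $t_*=\max\{0,\min_{[\mu^2,1]}\psi\}$.

**Lower bound.** Let $\tau=\bar{\mathbb E}[Yp]\in[0,1]$. Taking $u=1$ in (4) gives $\bar{\mathbb E}p=\tau+W(1-\tau)$. Taking $u=h$ gives $W(r-\bar{\mathbb E}[Yph])\le N$. By (1),

$$
\tau\ge r-N/W\ge\psi(r),
$$

so $\tau\ge t_*$. Now (3) yields

$$
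M(s)\ge\varphi(t_*)-\pi\sqrt{\max(1,W)}.
$$

**A family of examples.** Take $t,F\ge0$, $N>0$, $c,f\in(0,W]$ and $\kappa\in(0,1/2)$ such that $b=(1-\kappa)N-W\kappa t>0$. Set

$$
A=\log\frac{1-\kappa}{\kappa},\qquad B=\log(8W\pi),\qquad
z=\frac{F(A+1)+bA+c+fB}{b+F+f}.
$$

Consider the following atoms.

| Atom | $h$ | $y$ | Score | Residual | Size |
|---|---|---|---|---|---|
| 1 | 0 | 0 | $A+1$ | $-F$ | $F(1+e^{-A-1})$ |
| 2 | 1 | 1 | $A$ | $W\kappa t$ | $t$ |
| 3 | 1 | 0 | $A$ | $-(1-\kappa)N$ | $N$ |
| 4 | 0 | 0 | $z+1$ | $-c$ | $c(1+e^{-z-1})$ |
| 5 | 1 | 1 | $z$ | $b$ | $b(1+e^z)/W$ |
| 6 | 0 | 1 | $z$ | $F+c+f$ | $(F+c+f)(1+e^z)/W$ |
| 7 | 0 | 0 | $B$ | $-f$ | $f(1+e^{-B})$ |

The residuals sum to zero for each value of $h$. The choice of $z$ gives the last equation in (5).

Suppose that $B<z<A-1$, that $U<1$, and that $t,F,N,b$ and $e^z$ stay bounded as $\pi\to0$. Atoms 4 and 7 each have probability at most $1/8+o(1)$, and the others have probability $o(1)$. So Lemma 2 applies, and the remainder has score below $B$.

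A threshold set containing positives either consists of atoms 1–3 or contains atom 4. Lemma 1(a) gives

$$
M(s)\le\max\Big\{\frac{t}{\sqrt{t+N+F}},\ \sqrt{\frac{e^{z+1}}c},\ \sqrt{2\pi}\Big\}. \tag{6}
$$

**Upper bound.** Fix $r\in(\mu^2,1)$ and $0<N<\min(Wr,\ r^2/\mu^2-r)$. For a small fixed $\kappa$, choose

$$
t=r-N/W,\qquad F=(1-\kappa)W(1-r),\qquad c=f=W\kappa/4.
$$

Then $b=N-\kappa Wr>0$. The coefficient of $B$ in $z$ lies in $(0,1)$, so $z\to-\infty$ and $z-B\to\infty$ as $\pi\to0$. Also $U\to1-\kappa/2$.

The marker's recall tends to $(1-\kappa)r$. Since $r^2/(r+N)>\mu^2$, its MCC eventually exceeds $\mu$ if $\kappa$ is small enough.

Apply (6), let $\pi\to0$, and then let $\kappa\to0$. Using $N+W(1-r)=W(1-t)$, we obtain $\limsup_{\pi\to0} G_W\le\varphi(t)$. As $N$ increases to its upper limit, $t$ decreases to $\max\{0,\psi(r)\}$. Taking the infimum over $r$ gives $\varphi(t_*)$.

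For $W=1$, the stated formula follows from $\varphi(t)=t$ and $2-\mu^{-2}\le\mu^2$. ∎

### S3 Proof of Theorem 2

**Upper bound.** Use the family in S2 with $W=1$ and

$$
t=F=0,\qquad \kappa=c=\frac1L,\qquad b=2\mu^2+2\kappa,\qquad N=\frac b{1-\kappa},\qquad f=1-b-2\kappa.
$$

For small $\pi$ we have $f>0$, and

$$
z=-(1-2\mu^2)L+2\mu^2\log L+O(1).
$$

Hence $B<z<A-1$ and $e^z=o(\kappa)$. In particular, $U=(1-\kappa)(1+e^z)<1$.

The marker has recall $r\ge b$, so

$$
\frac{r^2}{r+N}\ge\frac{b(1-\kappa)}{2-\kappa}\ge(\mu^2+\kappa)(1-\kappa)\ge\mu^2+\frac\kappa4.
$$

By Lemma 1(b), its MCC is at least $\sqrt{\mu^2+\kappa/4}-O(\pi)\ge\mu$. Now (6) gives $M(s)=O(\pi^{1/2-\mu^2}L^{1/2+\mu^2})$.

**Lower bound.** Suppose that a fit satisfies

$$
M(s)\le m:=c_0\,\pi^{1/2-\mu^2}L^{1/2+\mu^2}.
$$

We derive a contradiction for a small constant $c_0=c_0(\mu)$ and all sufficiently small $\pi$. Below, $C$ denotes constants that depend on $\mu$ but not on $c_0$.

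By (4), $\bar{\mathbb E}p=1$, $\bar{\mathbb E}[ph]=r$ and $\bar{\mathbb E}[(Y-p)s]=0$. Define

$$
\Lambda(p)=\log\frac1{1-p},\qquad
\chi(p)=p\log\frac p\pi-p+\pi=\int_\pi^p\log\frac\delta\pi\,d\delta.
$$

The function $\chi$ is nonnegative and convex, and $\bar{\mathbb E}\chi(p)=\bar{\mathbb E}[p\log(p/\pi)]$.

Substitute $s=\log p+\Lambda(p)$ into $\bar{\mathbb E}[(Y-p)s]=0$. Using $\bar{\mathbb E}[Y-p]=0$ and $(1-p)\Lambda(p)\le1$, we get

$$
\bar{\mathbb E}\Big[Y\log\frac p\pi\Big]-\bar{\mathbb E}[(1-h)\chi(p)]
\ \ge\ \bar{\mathbb E}[h\chi(p)]+\bar{\mathbb E}[h(1-Y)p\Lambda(p)]-1. \tag{7}
$$

*The left side of (7).* Let $\delta_0=m^2/L$. For small $\pi$, we have $\delta_0<1$ and

$$
\log\frac{\delta_0}\pi=2\mu^2(L+\log L)+2\log c_0\ \ge\ \mu^2L. \tag{8}
$$

Put $v_\delta=\bar{\mathbb E}[(1-h)\mathbf 1\{p>\delta\}]$. The integral formula for $\chi$ gives

$$
\bar{\mathbb E}[(1-h)\chi(p)]\ge\mu^2L\int_{\delta_0}^1v_\delta\,d\delta.
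$$

By (1) and (2), $r_\delta\le m\sqrt{v_\delta}+m/\mu+\pi g_\delta$. Use this bound above $\delta_0$ and $r_\delta\le1$ below it. Since $\int_0^1g_\delta\,d\delta=1$,

$$
\bar{\mathbb E}\Big[Y\log\frac p\pi\Big]
\le\int_\pi^1\frac{r_\delta}{\delta}\,d\delta
\le\log\frac{\delta_0}\pi+\int_{\delta_0}^1\frac{m\sqrt{v_\delta}}\delta\,d\delta+\frac{mL}\mu+1.
$$

For every $v\ge0$,

$$
\frac{m\sqrt v}\delta-\mu^2Lv\le\frac{m^2}{4\mu^2L\delta^2},
$$

and the right side has integral at most $1/(4\mu^2)$ over $[\delta_0,1]$. Since $mL\to0$, the left side of (7) is at most $\log(\delta_0/\pi)+C$.

*The right side of (7).* The $h$-weighted mean of $p$ is $a$. Jensen's inequality and (1) give

$$
\bar{\mathbb E}[h\chi(p)]\ge(r+N)\chi(a)\ge rL-C.
$$

Let $\varepsilon=m+\pi$. By (3), $\bar{\mathbb E}[Yp]\le\varepsilon$, so $\bar{\mathbb E}[h(1-Y)p]\ge r-\varepsilon>0$. Write this last expectation as $N(1-\kappa)$ with $\kappa\in(0,1)$. Since $p\Lambda(p)$ is convex,

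$$
\bar{\mathbb E}[h(1-Y)p\Lambda(p)]\ge N(1-\kappa)\log\frac1\kappa\ge(r-\varepsilon)\log\frac1\kappa.
$$

Moreover, $N\ge(r-\varepsilon)(1+\kappa)$. By (1),

$$
r\ge\mu^2(1+N/r)\ge\mu^2(2+\kappa)-2\varepsilon.
$$

The inequality $x-\log x\ge1$ at $x=\kappa L/2$ gives $\kappa L/2+\log(1/\kappa)\ge\log L$. Therefore

$$
\begin{aligned}
rL+(r-\varepsilon)\log\frac1\kappa
&\ge(2\mu^2-2\varepsilon)L+(2\mu^2-3\varepsilon)\Big(\frac{\kappa L}2+\log\frac1\kappa\Big)\\
&\ge2\mu^2(L+\log L)-5\varepsilon L.
\end{aligned}
$$

Since $\varepsilon L\to0$, the right side of (7) is at least $2\mu^2(L+\log L)-C$.

Combining the two bounds with (8) gives $2\log c_0\ge-C$. This is false when $c_0$ is small enough. ∎

### S4 Proof of Theorem 3

**Lower bound.** By (4) and (1), $\bar{\mathbb E}[Yh(1-p)]\le1/(W\mu^2)$. Markov's inequality shows that the threshold set

$$
S=\{1-p<2/(W\mu^4)\}
$$

has recall at least $r-\mu^2/2\ge\mu^2/2$.

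The risk of the fit is at most that of the zero score, which is at most $2\log2$. For small $\pi$, each negative in $S$ has loss at least $\log(W\mu^4/2)\ge L/2$. Hence $\mathbb P(S)\le\pi+(4\log2)/L\le3/L$. Lemma 1(b) gives

$$
M(s)\ge\Big(\frac{\mu^2}2-\frac3L\Big)\sqrt{\frac{\pi L}3}.
$$

**Upper bound.** Fix $r\in(\max(\mu^2,0.9),1)$ and $N>0$ with $r^2/(r+N)>\mu^2$. Put

$$
c=\frac{1-r}4,\qquad z=\log\frac{Wr}N=L+O(1),\qquad f=\frac{c(z+1)}L\to c.
$$

At $h=1$ and score $z$, place positives of size $r$ and negatives of size $N$. Their residuals cancel. At $h=0$, place:

- negatives at score $z+1$ with residual $-Wc/L$;
- positives at score $0$ with residual $W(f+c/L)$;
- negatives at score $-1$ with residual $-Wf$.

Then (5) holds. We have $U\to r+2c<1$, and the total probability of the atoms tends to $c(1+e)<0.1$. Lemma 2 applies, and the remainder has score at most $\log(2(1-r))<-1$.

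The marker's MCC eventually exceeds $\mu$. Every nonempty threshold set contains the atom at $z+1$, whose size is at least $Wc/L$. Thus

$$
M(s)\le\max\big\{\sqrt{L/(Wc)},\sqrt{2\pi}\big\}=O(\sqrt{\pi L}).\qquad∎
$$

### S5 Proof of Theorem 4

Throughout, $\mu$ is smaller than a suitable absolute constant and $\pi\le\mu^3$.

**Lower bound.** Let $s$ be a fit for $\ell^\star$. Put $p=p(s)$ and $m=\max\{M(s),2\mu^{3/2}\}$, so that $4\pi\le m^2\le1$.

The first-order condition in the direction $h$ is

$$
\bar{\mathbb E}\Big[Yh\frac{1-p}{p+\pi}\Big]=\bar{\mathbb E}\Big[(1-Y)h\frac p{p+\pi}\Big]\le N.
$$

Adding $r$ shows that $\bar{\mathbb E}[Yh/(p+\pi)]\le r/a$. By Markov's inequality, the positives with $p+\pi\le a/2$ have $h$-weighted size at most $r/2$. Since $\pi\le a/4$,

$$
r_{a/4}\ge r/2. \tag{9}
$$

Comparison with the zero score gives $\mathbb E(Y-p)^2\le\pi$. Equivalently,

$$
I:=\int_0^1\delta g_\delta\,d\delta\le\int_0^1r_\delta\,d\delta.
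$$

For $\delta\ge m^2$, inequality (2) gives

$$
r_\delta\le m\sqrt{g_\delta}+\frac{\delta g_\delta}4\le\frac{m^2}\delta+\frac{\delta g_\delta}2.
$$

For smaller $\delta$, use $r_\delta\le1$. With $H=\log(e/m^2)\le3\log(1/\mu)$, we obtain $I\le m^2H+I/2$, so $I\le2m^2H$.

Since $g_\delta$ is nonincreasing, $g_{a/4}\le32I/a^2\le64m^2H/a^2$. Combine this with (1), (2) and (9), and use $\pi/a\le\mu$:

$$
\frac{\mu^2}2\le a\,r_{a/4}\le8m^2\sqrt H+64\mu m^2H\le16m^2\sqrt{3\log(1/\mu)}.
$$

Hence $m\ge\mu/(8(\log\frac1\mu)^{1/4})$. This exceeds $2\mu^{3/2}$, so $m=M(s)$.

**Upper bound.** Fix a monotone convex loss. Let $\alpha(o)\ge0$ be the smallest number satisfying

$$
-\alpha(o)\in\partial\ell_1(s(o)),\qquad o\,\alpha(o)\in\partial\ell_0(s(o)).
$$

Such a number exists because $s(o)$ is a minimizer. In terms of one-sided derivatives,

$$
\alpha(o)=\max\{-\ell_1'(s(o)+),\ \ell_0'(s(o)-)/o\}.
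$$

The function $s(o)$ is nondecreasing, because the right derivative of $o\ell_1+\ell_0$ is nonincreasing in $o$. The function $\alpha(o)$ is nonincreasing. For two odds with different scores this follows from convexity of $\ell_1$, and for equal scores it follows from the formula.

If $\alpha(o)=0$ for some $o$, then $s(o)$ minimizes both losses. A constant is then a fit for every distribution, and $G_\ell=0$. We may therefore assume $\alpha>0$.

*Scales.* Let $J=\lfloor\log_2(1/\mu)\rfloor-2$, and let $q\ge1$ be the largest integer with $4^q\le J/2$. Set

$$
m^2=2^{-q}\mu^2,\qquad s_j=s(4^{-j}),\qquad \alpha_j=\alpha(4^{-j})\qquad(0\le j\le J).
$$

An atom at *level* $j$ has score $s_j$. Its residual per unit size is $\alpha_j$ for positives and $-4^{-j}\alpha_j$ for negatives. The $s_j$ are nonincreasing and the $\alpha_j$ are nondecreasing. Define

$$
\omega_j=4^j\alpha_j(s_j-s_{j+1})\ge0,\qquad \Omega=\sum_{j=0}^{J-1}\omega_j.
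$$

For $0\le k\le J-q$, put

$$
D_k=4^{k+q}\alpha_k(s_k-s_{k+q})\le4^q\sum_{j=k}^{k+q-1}4^{k-j}\omega_j.
$$

Summing gives $\sum_kD_k\le\frac43 4^q\Omega\le\frac23J\Omega$. There are $J-q+1\ge\frac23J$ choices of $k$. Hence there are $k$ and $\xi\in[0,1]$ with

$$
D_k=\xi\Omega. \tag{10}
$$

*Atoms.* Only the first group has $h=1$.

1. At level $k+1$, place positives of size $r=32\mu^24^k$ and negatives of size $4^{k+1}r$.
2. At level $k$, place negatives of size $4^qm^216^k$. Cancel their residual with positives at level $k+q$, of size $m^24^{k+q}\alpha_k/\alpha_{k+q}$.
3. For each $j<J$, place positives of size $\xi m^24^j$ at level $j$. Cancel their residual with negatives at level $j+1$, of size $4\xi m^216^j\alpha_j/\alpha_{j+1}$.
4. At each level $j\le J$, place positives of size $m^24^j$ and negatives of size $m^216^j$.

Each group has total residual zero. Groups 1 and 4 contribute nothing to $\sum_i\rho_is_i$. Group 2 contributes $-m^2D_k$, and group 3 contributes $\xi m^2\Omega$. By (10), condition (5) holds.

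Groups 2–4 have positive size at most $3m^24^j$ at level $j$. Since $k\le J-1$,

$$
U\le4m^24^J+8\mu^24^J\le\frac34.
$$

The total size of all atoms is $O(\mu^216^J)=O(\mu^{-2})$, so their probability is $O(\mu)$. Lemma 2 applies. The remainder has odds at most $2\pi\le4^{-J}$, so its score is at most $s_J$.

*The marker.* Its precision is at least $4^{-k-1}/2$, so $ar\ge4\mu^2$. Its size is $O(\mu^{-2})$. Lemma 1(b) gives $MCC(h)\ge2\mu-O(\pi/\mu)\ge\mu$.

*The thresholds.* Every nonconstant threshold rule selects levels $0,\dots,j$ for some $j\le J$. By group 4, its size is $g\ge m^216^j$. Its positives outside group 1 have size at most $4m^24^j$, so they contribute at most $4m$ to the bound in Lemma 1(a).

If the rule includes group 1, it also includes the negatives of group 2. The additional contribution is then at most

$$
\frac{32\mu^24^k}{\sqrt{4^qm^216^k}}=32m.
$$

Thus $M(s)\le\max\{36m,\sqrt{2\pi}\}=36m$. Finally, $4^q>J/8$ and $J\ge\log(1/\mu)$, so

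$$
36m\le36\mu\,(8/J)^{1/4}\le\frac{61\mu}{(\log\frac1\mu)^{1/4}}.\qquad∎
$$

### S6 Proofs of the propositions

**Proof of Proposition 1.** Let $s$ be the original second feature and $R$ its multiplier. Write a fitted score as $w_0+w_1h+vs$. Its penalty is $\lambda(w_1^2+v^2/R^2)$.

It suffices to show that $v\ne0$ and that $|w_1/v|$ is smaller than every gap between distinct values of $s$. The fitted score then preserves or reverses all strict comparisons made by $s$. The only tie that can be broken is between atoms 5 and 6 in S2. Up to complementation, the resulting new threshold sets contain atom 4 and exclude the remainder, so (6) still holds.

By strict convexity and the law of large numbers, the unpenalized empirical fit exists with probability tending to one and converges to $(0,0,1)$. Penalization cannot increase $w_1^2+v^2/R^2$ above its value at that fit. Hence, with probability tending to one, $|w_1|\le2/R$ for every $\lambda$. If $|v|\ge R^{-1/2}$, then $|w_1/v|\le2R^{-1/2}$.

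Otherwise, $\lambda>0$ and both $w_1$ and $v$ are $O(R^{-1/2})$. The intercept equation is monotone in each score, so $w_0$ is within $O(R^{-1/2})$ of the empirical intercept-only fit. Let $d_1$ and $d_v$ be the derivatives of the empirical risk in $w_1$ and $v$. They are within $O(R^{-1/2})+o_{\mathbb P}(1)$ of their population values at the best constant score, uniformly in $\lambda$.

The population value of $d_v$ is nonzero. Otherwise, that constant would minimize the risk over the span of $1$ and $s$, contradicting uniqueness of the fit. The stationarity equations

$$
2\lambda w_1=-d_1,\qquad 2\lambda v/R^2=-d_v
$$

now give $v\ne0$ and $|w_1/v|=O(R^{-2})$. A large $R$ settles both cases. ∎

**Proof of Proposition 2.** Let $\mu=MCC(h)$ and $\gamma_0=\mathbb Eh$. Define the strictly concave function

$$
\Phi(\gamma)=\pi\gamma+\mu\sqrt{\pi(1-\pi)\gamma(1-\gamma)}.
$$

Then $TP(h)=\Phi(\gamma_0)$. Choose

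$$
c=\Phi'(\gamma_0)=\frac12\Big(\frac{TP(h)}{\gamma_0}+\frac{\pi-TP(h)}{1-\gamma_0}\Big)\in(0,1).
$$

This is the threshold formula of [1], evaluated at $h$.

A score $u$ with values in $[0,1]$ has hinge risk $(1-c)\pi-\mathbb E[(Y-c)u]$. Clipping a fit $s$ to $[0,1]$ does not increase its risk. Since $h$ is affine, the clipped score $\bar s$ satisfies $\mathbb E[(Y-c)\bar s]\ge\mathbb E[(Y-c)h]$.

As $\bar s=\int_0^1\mathbf 1\{s>\delta\}\,d\delta$, some threshold rule $\theta$ satisfies the same inequality. Writing $\gamma=\mathbb E\theta$,

$$
TP(\theta)\ge\Phi(\gamma_0)+c(\gamma-\gamma_0)\ge\Phi(\gamma).
$$

The last inequality is strict at $\gamma\in\{0,1\}$, where $TP=\Phi(\gamma)$. So $\theta$ is nonconstant and $MCC(\theta)\ge\mu$. ∎
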